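# Minimax Location Regret under Centered Perturbations of Cauchy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear contextual bandits with Cauchy noise, an independent perturbation of size $\rho$ is known to cost regret of order $\rho T$. The instances behind that bound use a perturbation with nonzero mean. We determine the cost of a centered perturbation. We assume bounded parameters and contexts, directional excitation, $\rho$ at most the nominal Cauchy scale, and a large horizon $T\ge K^2$. Our minimax bounds match up to a factor $\log K$ and constants that depend on the dimension and the other fixed parameters.

For fixed $\rho>0$ and a constant scale, the minimax expected location regret is $\sqrt{KT\log\log T}$, whether the scale is known or only confined to a known interval. The linear term can therefore be removed, but no policy recovers the exact-Cauchy rate $\sqrt{KT}$. For a known scale we give the rate uniformly in $\rho$, and we find the leading gap-dependent constant for constant contexts and small gaps. If the scale may also fluctuate unobserved by a relative amount $(K/T)^\alpha$, with $\alpha\in(0,1/2)$ fixed, the rate rises to $\sqrt{KT\log T}$. The exponent $1/2$ is sharp.

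## 1 Introduction

Consider a linear contextual bandit with $K$ arms and horizon $T$. In round $t$ the learner sees contexts $y_{1,t},\dots,y_{K,t}\in\mathbb R^d$, pulls an arm $k_t$, and receives

$$r_t=y_{k_t,t}^\top\theta_{k_t}+\zeta_{k_t,t}+\gamma_t\xi_t. \tag{1}$$

The parameters $\theta_k$ are unknown, $\xi_t$ is standard Cauchy, and $\gamma_t$ is the noise scale. The perturbation $\zeta_{k,t}$ is independent of $\xi_t$ and bounded by $\rho$. Rewards have no mean, so policies are compared by the *location regret*

$$R_{\rm loc}(T)=\sum_{t=1}^T\big(y_{k_t^\star,t}^\top\theta_{k_t^\star}-y_{k_t,t}^\top\theta_{k_t}\big),\qquad k_t^\star\in\arg\max_k y_{k,t}^\top\theta_k .$$

With a constant scale, (1) is the perturbation model of *Direct Contextual UCB under Exact Cauchy Noise*, cited below as [DC]. Under an excitation assumption, [DC] obtains regret of order $\sqrt{KT\log T}$ when $\rho=0$, against a lower bound of order $\sqrt{KT}$. For $\rho>0$ its guarantee gains a term $O(\rho T)$, and it shows that a linear term is unavoidable (Propositions 7 and 10 there).

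That lower bound uses the perturbation to shift an arm. The usual bounded noise of bandit theory, however, is centered. Centered bounded noise alone permits a $\sqrt T$ rate by averaging, and Cauchy noise alone permits it by symmetry. Their sum has no mean and need not be symmetric. We show that the sum is strictly harder than either part, and by how much.

Our contributions, under the assumptions and rate convention of Section 2, are as follows:

- **The minimax rate at a known scale.** At unit scale, with perturbation means at most $b\le\rho\le1$ in absolute value, the rate is $\sqrt{KT\ell}+bT$ (Theorem 1). Here
$$\ell=\log\Big(e+\frac{\log T}{\log(e+1/\rho)}\Big), \tag{2}$$
with $\ell=1$ when $\rho=0$.
- **Leading constants.** For constant contexts, unit scale and centered perturbations of fixed size, an arm with a small gap $\Delta$ needs $(8/\pi^2+o(1))\Delta^{-2}\log\log(1/\Delta)\log T$ pulls asymptotically in the worst case (Theorem 2). We also find the exact asymptotic minimax risk of the underlying estimation problem (Corollary 1).
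- **An unknown constant scale.** For centered perturbations of fixed size, knowing only an interval for the scale leaves the rate at $\sqrt{KT\log\log T}$ (Theorem 3).
- **A fluctuating scale.** For the same perturbations, relative scale fluctuations of size $(K/T)^\alpha$ raise the rate to $\sqrt{KT\log T}$ when $0<\alpha<1/2$, but not when $\alpha=1/2$ (Theorem 4).

### 1.1 Related work

The closest work is [DC]. For centered perturbations it leaves the regret between $\sqrt{KT}$ and a bound linear in $T$. We keep the form of its projected update and use its smoothed-norm potential, with new scores and a radius of the MOSS type [Audibert and Bubeck, 2009]. The methods of Bubeck et al. [2013] need a finite mean. The Cauchy guarantees of Zhong et al. [2021] and Dorn et al. [2025] rest on symmetry.

Estimating a location in (1) is a deconvolution problem. Hall and Lahiri [2008] study moments and quantiles in deconvolution, Pensky [2017] studies linear functionals, and Butucea and Matias [2005] treat an unknown noise scale. We are not aware of the rate of Corollary 1 in this literature. Donoho and Liu [1991] and Polyanskiy and Wu [2019] show that two-point bounds are tight up to constants for linear functionals over convex classes. The latter also use complex analysis to evaluate such bounds. We construct both the hard laws and the estimator explicitly, which gives the leading constant.

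Our analytic tools have classical sources. Trefethen [2020] quantifies how analytic continuation along a strip loses digits at the rate $e^{-\pi x/2}$. This is the mechanism behind our iterated logarithm. Correcting a score through complex shifts goes back to Stefanski [1989] for Gaussian errors. The half-plane view of the Cauchy family is developed by McCullagh [1996].

**Paper organization.** Section 2 states the assumptions and Section 3 the policy. Section 4 contains the results and Section 5 their limitations. All proofs are in the appendices.

## 2 Problem Setting

We assume $\|\theta_k\|_2\le S$ and $\|y_{k,t}\|_2\le L$, and put $B=2LS$. Let $\mathcal F_t$ be the history through round $t$. Let $y_{k,\tau}$ be the context at the $\tau$-th pull of arm $k$, and $\mathcal F_{k,\tau}$ the history through that pull. So that these exist for every $\tau$, the pulls of each arm are imagined to continue after round $T$ under the same assumptions.

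**Assumption 1** (Directional excitation). *For a known $\mu\in(0,L^2/d]$ and all $k,\tau$,*
$$\mathbb E\big[y_{k,\tau+1}y_{k,\tau+1}^\top\mid\mathcal F_{k,\tau}\big]\succeq\mu I .$$

[DC] conditions only on the arm's own history. That weaker form suffices for all our upper bounds except Theorem 3. Our hard instances satisfy the stronger form under every policy.

**Assumption 2** (Perturbed Cauchy noise). *The scales $\gamma_t$ are deterministic. Given $\mathcal F_{t-1}$, the current contexts and $k_t$, the variable $\xi_t$ is standard Cauchy and independent of $\zeta_t:=\zeta_{k_t,t}$. Moreover $|\zeta_t|\le\rho$, and the conditional mean of $\zeta_t$ is at most $b$ in absolute value.*

The perturbation is *centered* if $b=0$. The class in [DC] is $b=\rho$.

Let $\mathfrak R$ be the infimum over policies of the supremum of $\mathbb E R_{\rm loc}(T)$ over instances that satisfy these assumptions under every policy. We write $\mathfrak R\simeq r$ if
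$$c\,r\le\mathfrak R\le C\,r\log(eK)\qquad\text{for all }K\ge2,\ T\ge\max(K^2,T_0),$$
and the same holds without $\log(eK)$ on the subclass where the sequence $(k_t^\star)$ is deterministic. Positive constants $c,C,T_0$ depend only on $d,L,S,\mu$ and on quantities declared fixed.

We write $p_g(x)=g/(\pi(g^2+x^2))$ and $p=p_1$. For $\rho>0$, $\nu_0$ is the uniform density on $[-\rho/2,\rho/2]$.

## 3 The Flat-Score Policy

At unit scale the Cauchy likelihood score has expectation $2u/(u^2+4)$ at offset $u$ [DC, Lemma 1]. This is nonlinear in $u$, so a skewed centered perturbation can bias it. We use scores whose expectation is almost exactly $u$ on bounded sets.

For a function $f$ on the strip $|\operatorname{Im}u|\le1$, define
$$\mathcal Df(x)=2\operatorname{Re}f(x+i)-(f*p)(x).$$
For $\lambda\in[1/4,\pi/4)$ and an integer $m\ge3$, the *flat score* is
$$\psi_m=\mathcal Df_m,\qquad f_m(u)=u\big(1-\tanh^{2m}(\lambda u)\big). \tag{3}$$

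**Algorithm 1** (Flat-Score-UCB). The inputs are a score $\psi$, a bound $V\ge1$ and $J\in\{1,K\}$. Set
$$\sigma=\frac{4L\sqrt V}{\mu},\qquad n=\frac TK,\qquad \tau_0=\Big\lceil V+\frac{4S^2}{\sigma^2}\Big\rceil .$$
Let $\beta_\tau=2S$ for $\tau<\tau_0$, and otherwise
$$\beta_\tau=\frac{\sigma}{\sqrt{\tau\wedge n}}\Big(6+12\log\frac{eJn}{\tau\wedge n}\Big).$$
Start from $z_{k,0}=0$. In each round, with $\tau_k$ the current pull counts:

1. Pull an arm $k$ maximizing $y_{k,t}^\top z_{k,\tau_k}+\beta_{\tau_k}\|y_{k,t}\|_2$.
2. With $\tau=\tau_k$, $y=y_{k,t}$, and $\Pi$ the projection onto the ball of radius $S$, set
$$z_{k,\tau+1}=\Pi\Big(z_{k,\tau}-\frac{4}{\mu(\tau+1)}\,\psi(y^\top z_{k,\tau}-r_t)\,y\Big).$$

The policy makes one pass, keeps $O(d)$ numbers per arm, and does not use $b$.

## 4 Main Theoretical Results

**Two reductions.** Each minimax upper bound comes from a score, and each lower bound from a pair of reward laws. Let $\mathbb E_t$ denote expectation under the conditioning of Assumption 2.

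**Proposition 1** (From a score to a policy). *Let $T\ge K$ and $F_t(u)=\mathbb E_t\psi(u-\zeta_t-\gamma_t\xi_t)$. Suppose that Assumption 1 holds, that $|\psi|\le V$, and that for all $t$ and $|u|\le B$,*
$$F_t'(u)\ge\tfrac12,\qquad |F_t(0)|\le b_0,\qquad \mathbb E_t\psi(u-\zeta_t-\gamma_t\xi_t)^2\le V. \tag{4}$$
*Run Algorithm 1 with $J=K$, or with $J=1$ if $(k_t^\star)$ is deterministic. Then*
$$\mathbb ER_{\rm loc}(T)\le C\big(\log(eJ)\sqrt{VKT}+b_0T+KV\big).$$

Proof in Appendix A.1.

**Proposition 2** (From two laws to a lower bound). *Let $K\ge2$ and $0<a\le LS/\sqrt d$. Suppose that $q_0$ and $q_a$ are admissible reward laws for arms with locations $0$ and $a$, and that $\mathrm{KL}(q_0\|q_a)\le K/(8T)$. Then $\mathfrak R\ge aT/4$, already on instances with a fixed optimal arm.*

Proof in Appendix C.1.

### 4.1 A known scale

**Lemma 1** (The flat score). *The function $\psi_m$ is odd and $\psi_m*p=f_m$. For an absolute constant $C$,*
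$$|\psi_m(x)|\le C\min(1+|x|,\log m). \tag{5}$$
*For fixed $\lambda$ and $A$, as $m\to\infty$,*
$$\sup_{|v|\le A}\mathbb E\,\psi_m(v+\xi)^2=(1+o(1))\frac{\log m}{\pi\lambda}. \tag{6}$$

Proof in Appendix A.2.

On bounded sets the bias decays exponentially in $m$, while the variance grows like $\log m$. The next lemma shows that this trade-off cannot be improved.

**Lemma 2** (Hiding a mean). *Let $0<\rho\le1$, $0<\Delta<1$ and*
$$N=\frac{\log(1/\Delta)}{\log(e+1/\rho)} .$$
*If $N$ exceeds an absolute constant $N_0$, there is a function $h$ with $\int h=0$, $\int uh(u)\,du=1$ and $|h|\le\Delta^{-1/2}\nu_0$ such that*
$$\int\frac{(h*p)^2}{\nu_0*p}\le\frac{\pi^2+o(1)}{4\log N}. \tag{7}$$
*The term $o(1)$ depends only on $N$ and vanishes as $N\to\infty$.*

*Proof sketch.* Moving mass at distances up to $X$ changes the mean at a Fisher information cost of only $\pi/(2X)$, because the Cauchy tail is thick. A bounded perturbation cannot reach that far. But $p$ is analytic in a strip, so a signed combination of tiny translates of $p$ can imitate a distant translate. The coefficients are doubly exponential in $X$, and they are affordable once multiplied by a small enough mean. The full proof is in Appendix C.2.

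**Theorem 1** (Minimax regret). *Let $\gamma_t\equiv1$. Uniformly over $0\le b\le\rho\le1$, with $\ell$ as in (2),*
$$\mathfrak R\simeq\sqrt{KT\ell}+bT .$$

Proof in Appendices A.3 and C.3.

The linear term of [DC] is thus governed by the mean of the perturbation rather than its size. For fixed $K$ and $b=0$, regret $O(\sqrt T)$ is attainable exactly when $\rho$ is polynomially small in $T$.

For the gap-dependent result, take $d=1$, $y_{k,t}\equiv L$, $\gamma_t\equiv1$ and $b=0$, and fix $K$ and $\rho\in(0,1]$. Let $\mathcal P$ be the class of such instances with $|\theta_k|<S$. Write $\Delta_k$ for the gap of arm $k$ and $T_k$ for its number of pulls. A policy, which may know $T$, is *uniformly good* if its expected regret on each instance of $\mathcal P$ is $o(T^s)$ for all $s>0$.

**Theorem 2** (Gap-dependent constant). *Below, $o(1)$ vanishes as $\Delta_k\downarrow0$ and depends only on $\Delta_k$, $\rho$ and $LS$.*

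*(i) If the perturbations are i.i.d. with density $\nu_0$, every uniformly good policy satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb ET_k}{\log T}\ge\Big(\frac8{\pi^2}-o(1)\Big)\frac{\log\log(1/\Delta_k)}{\Delta_k^2}.$$

*(ii) One uniformly good policy satisfies, on every instance of $\mathcal P$,*
$$\limsup_{T\to\infty}\frac{\mathbb ET_k}{\log T}\le\Big(\frac8{\pi^2}+o(1)\Big)\frac{\log\log(1/\Delta_k)}{\Delta_k^2}.$$

Proof in Appendices A.4 and C.3. For exact Cauchy noise, the corresponding lower bound in [DC, Theorem 7] is asymptotic to $4/\Delta_k^2$.

**Corollary 1** (Estimating a mean through Cauchy noise). *Fix $A>0$, and let $\nu$ range over the laws on $[-A,A]$. The minimax mean squared error for the mean of $\nu$, given $n$ i.i.d. draws from $\nu*p$, is*
$$\Big(\frac4{\pi^2}+o(1)\Big)\frac{\log\log n}{n}.$$

Proof in Appendices A.4 and C.3. The constant does not depend on $A$.

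### 4.2 Unknown and fluctuating scales

We first give the learner only an interval for the scale, as in [DC, Theorem 6].

**Theorem 3** (Unknown constant scale). *Fix $\rho\in(0,1]$ and $\Gamma\ge1$. If $b=0$ and $\gamma_t\equiv\gamma$ for an unknown $\gamma\in[1,\Gamma]$, then*
$$\mathfrak R\simeq\sqrt{KT\log\log T}.$$

Proof in Appendix B.2.

The answer changes if the scale can move, even by a vanishing amount.

**Theorem 4** (Fluctuating scale). *Let $b=0$ and $0\le\varepsilon\le1/2$. Let $(\gamma_t)$ be an unknown sequence in $[1-\varepsilon,1+\varepsilon]$.*

*(i) For fixed $\rho\in(0,1]$ and $\alpha\in(0,1/2)$, if $\varepsilon\ge(K/T)^\alpha$ then $\mathfrak R\simeq\sqrt{KT\log T}$.*

*(ii) For fixed $\rho\in(0,1]$, if $\varepsilon\le(K/T)^{1/2}$ then $\mathfrak R\simeq\sqrt{KT\log\log T}$.*

*(iii) If $\rho=0$ then $\mathfrak R\simeq\sqrt{KT}$.*

Proof in Appendices B.1 and C.4.

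The hard instances in (i) use only two scale values, shared by all arms and chosen before play. As a function of $(x,g)$, the density $p_g(x)$ is harmonic. Two nearby scales give access to its derivative in $g$, so the hard laws can use continuation in a half-plane instead of a strip. For fixed $K$, the factor $\sqrt{\log T}$ in the rate of [DC] is thus removable in expectation under exact Cauchy noise, but necessary under the combined deviations of (i).

## 5 Limitations

We do not optimize the dependence on $d$ or $\mu$, and a factor $\log K$ remains when the sequence of optimal arms is not deterministic. The upper bounds require excitation and conditional independence of $\zeta_t$ and $\xi_t$. The scale estimator behind Theorem 3 stores past rewards. Theorem 4 leaves open the range where $\varepsilon\sqrt{T/K}$ tends to infinity more slowly than any power of $T$. The iterated logarithm restricts which rates can be proved, but it is numerically small at practical horizons. We report no experiments.

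## References

[DC] Anonymous. Direct contextual UCB under exact Cauchy noise. Manuscript, 2026.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59, 2013.

C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11, 2005.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

Y. Dorn, A. Katrutsa, I. Latypov, and A. Pudovikov. Fast UCB-type algorithms for stochastic bandits with heavy and super heavy symmetric noise. *AAMAS*, 2025.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

P. Hall and S. Lahiri. Estimation of distributions, moments and quantiles in deconvolution problems. *Annals of Statistics*, 36, 2008.

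T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

P. McCullagh. Möbius transformation and Cauchy parameter estimation. *Annals of Statistics*, 24, 1996.

M. Pensky. Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Annals of Statistics*, 45, 2017.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 1989.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60, 2020. arXiv:1908.11097.

H. Zhong, J. Huang, L. Yang, and L. Wang. Breaking the moments condition barrier: no-regret algorithm for bandits with super heavy-tailed payoffs. *NeurIPS*, 2021.

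## A Upper-Bound Proofs

### A.1 Proof of Proposition 1

*Step 1 (one update).* Fix an arm and put $e_\tau=z_{k,\tau}-\theta_k$, $\eta=4/\mu$ and $b_1=2b_0/\sqrt\mu$. At its next pull let $u=y^\top e_\tau$, so that $|u|\le B$, and write $\psi$ for the realized score. By (4),
$$uF_t(u)\ge u^2/2-b_0|u|\ge u^2/4-b_0^2.$$
Projection is nonexpansive, so
$$(\tau+1)^2\|e_{\tau+1}\|^2\le(\tau+1)^2\|e_\tau\|^2+H_\tau,\qquad H_\tau=-2\eta(\tau+1)u\psi+\eta^2L^2\psi^2 .$$
The tower property and Assumption 1 give
$$\bar H_\tau:=\mathbb E[H_\tau\mid\mathcal F_{k,\tau}]\le-2(\tau+1)\|e_\tau\|^2+2(\tau+1)b_1^2+\sigma^2 .$$

*Step 2 (a maximal inequality).* Fix an integer $M\ge\tau_0$. Then $\sigma\sqrt M\ge\max(2S,\eta L|\psi|)$. Put $s=\sigma\sqrt M+Mb_1$ and $P_\tau=(\tau^2\|e_\tau\|^2+s^2)^{1/2}$, so that $P_1\le2s$. For $1\le\tau<M$, concavity of the square root gives
$$P_{\tau+1}\le P_\tau+\frac{\sigma^2+2Mb_1^2}{2s}+D_\tau,\qquad D_\tau=\frac{H_\tau-\bar H_\tau}{2P_\tau}.$$
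The middle terms sum to at most $s$. Since $(\tau+1)|u|\le2LP_\tau$, we have $|H_\tau|/(2P_\tau)\le3\eta L|\psi|$. The $D_\tau$ are therefore martingale differences bounded by $6\sigma\sqrt M$, with conditional variance at most $9\sigma^2$.

Let $Y_M\ge0$ be their largest partial sum divided by $6\sigma\sqrt M$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ and Doob's inequality give $\Pr(Y_M>x)\le e^{1/4-x}\le2e^{-x}$. We also have
$$\|e_\tau\|\le6b_1+\frac{\sigma(6+12Y_M)}{\sqrt M}\qquad(M/2<\tau\le M). \tag{8}$$

*Step 3 (excess over the radius).* Let $Z_{k,\tau}=(\|e_\tau\|-\beta_\tau-6b_1)_+$, which vanishes for $\tau<\tau_0$. Define $x_M=\log(Jn/M)$ for $M\le n$, and $x_M=\log J+\sqrt{M/n}$ otherwise. For $\tau_0\le\tau\le M$ we have $\beta_\tau\ge\sigma(6+12x_M)/\sqrt M$. By (8),
$$\mathbb E\max_{M/2<\tau\le M}Z_{k,\tau}\le\frac{24\sigma e^{-x_M}}{\sqrt M}.$$
Summing over powers of two gives
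$$\mathbb E\sup_\tau Z_{k,\tau}\le\frac{C\sigma}{J\sqrt n},\qquad \mathbb E\sum_\tau Z_{k,\tau}\le C\sigma\sqrt n. \tag{9}$$

*Step 4 (regret).* The index of $k_t$ is at least that of $k_t^\star$. The regret in round $t$ is therefore at most
$$L\big(2\beta_{\tau_{k_t}}+12b_1+Z_{k_t,\tau_{k_t}}+Z_{k_t^\star,\tau_{k_t^\star}}\big).$$
The radii sum to at most $2SK\tau_0+C\sigma\log(eJ)(K\sqrt n+T/\sqrt n)$. By (9), the third terms contribute at most $C\sigma K\sqrt n$ in expectation.

The last terms contribute at most $C\sigma T/\sqrt n$. If $k_t^\star$ is deterministic, this follows directly from (9). Otherwise, bound each term by $\sum_k\sup_\tau Z_{k,\tau}$ and use $J=K$. Finally, $K\sqrt n=T/\sqrt n=\sqrt{KT}$ and $\tau_0\le CV$. ∎

### A.2 Proof of Lemma 1

Suppose $f$ is holomorphic near the closed strip, real on the real axis, and exponentially decaying in the strip. A contour shift shows that $\mathcal Df$ has Fourier transform
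$$(2\cosh\omega-e^{-|\omega|})\hat f(\omega)=e^{|\omega|}\hat f(\omega).$$
Since $\hat p(\omega)=e^{-|\omega|}$,
$$(\mathcal Df)*p=f. \tag{10}$$

Let $u=x+iy$ with $|y|\le1$. We use the identities
$$|\tanh\lambda u|^2=\frac{\cosh2\lambda x-\cos2\lambda y}{\cosh2\lambda x+\cos2\lambda y},\qquad 2|\cosh\lambda u|^2=\cosh2\lambda x+\cos2\lambda y .$$
Here $\cos2\lambda y\ge\cos2\lambda>0$, so $|\tanh\lambda u|\le1$ and $|1-\tanh^{2m}\lambda u|\le m/|\cosh\lambda u|^2$. It follows that
$$|\tanh\lambda u|^{2m}\le\exp\big(-m\cos(2\lambda)e^{-2\lambda|x|}\big),\qquad |1-\tanh^{2m}\lambda u|\le\min\big(2,4me^{-2\lambda|x|}\big). \tag{11}$$
Thus (10) applies to $f_m$, and $|f_m(u)|\le C\min(1+|x|,\log m)$. Oddness of $\psi_m$ follows from that of $f_m$.

For (5), it remains to show that $|(f_m*p)(x)|\le C(1+|x|)$. By oddness,
$$(f_m*p)(x)=\int f_m(v)\,[p(x-v)-p(v)]\,dv,$$
and $|f_m(v)|\le|v|$ for real $v$. The range $|v|\le2|x|+2$ contributes at most $4|x|+4$. Elsewhere the bracket is at most $C|x|/|v|^3$ in absolute value, so that range contributes at most $C$.

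For (6), put $X=\log m/(2\lambda)$. By (11), $f_m(Xs+u)/X\to s\mathbf 1\{|s|<1\}$ for each real $s\ne\pm1$ and each fixed $u$ in the strip. Bounded convergence gives the same limit for $(f_m*p)(Xs)/X$, and hence for $\psi_m(Xs)/X$. Now
$$\frac1X\,\mathbb E\psi_m(v+\xi)^2=\int\Big(\frac{\psi_m(Xs)}X\Big)^2X^2p(Xs-v)\,ds .$$
For $|v|\le A$, the integrand is at most $C_A\min(1,s^{-2})$ by (5). Along any such sequence of $v$ it tends to $\mathbf 1\{|s|<1\}/\pi$ almost everywhere. The integral therefore tends to $2/\pi$. ∎

### A.3 The upper bound in Theorem 1

Take $\lambda=1/4$. Since $f_m'\to1$ uniformly on bounded sets, there is $m_0\ge3$ such that $f_m'\ge3/4$ on $[-B-1,B+1]$ for all $m\ge m_0$. Let
$$m=m_0+\Big\lceil\frac{\log T}{\log(e+1/\rho)}\Big\rceil, \tag{12}$$
with $m=m_0$ if $\rho=0$. For $0<\rho\le1$ we have $\tanh(\rho/4)\le\rho/4\le(e+1/\rho)^{-1}$. Hence $|f_m(v)-v|\le1/T$ for $|v|\le\rho$.

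By Lemma 1, $F_t(u)=\mathbb E_tf_m(u-\zeta_t)$. By (5), both $|\psi_m|$ and its second moment are at most $C\log m\le C\ell$. Proposition 1 applies with $b_0=b+1/T$ and $V=C\ell$. The term $KV$ is absorbed because $K\ell\le T$. ∎

### A.4 The upper bounds in Theorem 2 and Corollary 1

Let $A=LS+1$ for the theorem, or the given $A$ for the corollary. For $j\ge2$, take $m=\lceil C\log j\rceil$ with $C$ large enough that $A\tanh^{2m}A\le j^{-2}$. Let $\lambda$ increase to $\pi/4$ sufficiently slowly with $j$. Lemma 1 yields scores $\psi^{(j)}$ and numbers $V_j=(4/\pi^2+o(1))\log\log j$ such that, for $|v|\le A$,
$$|\mathbb E\psi^{(j)}(v+\xi)-v|\le j^{-2},\qquad \mathbb E\psi^{(j)}(v+\xi)^2\le V_j,\qquad |\psi^{(j)}|\le CV_j .$$
The sample average of $\psi^{(n)}$ has mean squared error at most $V_n/n+n^{-4}$. This proves the upper bound in Corollary 1.

For Theorem 2, let $\bar\psi^{(j)}_\tau$ be the average of $\psi^{(j)}$ over an arm's first $\tau$ rewards. Pull every arm once, and then an arm with the largest index
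$$\min_{2\le j\le T}\Big\{\bar\psi^{(j)}_\tau+\frac1{2j}+\frac{C_1}{j^2}+\frac{jV_j\log(j^2T)}\tau\Big\}.$$

A centered variable $Y$ with $|Y|\le2CV_j$ and $\mathbb EY^2\le V_j$ satisfies
$$\log\mathbb Ee^{sY}\le\tfrac12s^2V_je^{2C/j}\qquad\text{at } s=\frac1{jV_j}.$$
Choose $C_1$ so that $e^{2C/j}/(2j)+j^{-2}\le1/(2j)+C_1/j^2$ for all $j\ge2$. Apply the maximal inequality to the resulting exponential supermartingale. The $j$-th term of an optimal arm's index ever falls below that arm's location with probability at most $1/(j^2T)$. These probabilities sum to at most $1/T$.

For a suboptimal arm, let $j=\lceil\max(1/\Delta_k,\,4C_1+8)\rceil$ and $T\ge j$. Outside the failure event, a pull at count $\tau\ge1$ requires
$$\bar\psi^{(j)}_\tau>L\theta_k+2j^{-2}\qquad\text{or}\qquad \frac{jV_j\log(j^2T)}\tau\ge\frac1{2j}-\frac{C_1+2}{j^2}.$$
By Azuma's inequality, the probabilities of the first event are summable in $\tau$, uniformly in $T$. Hence
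$$\limsup_{T\to\infty}\frac{\mathbb ET_k}{\log T}\le\frac{2j^2V_j}{1-(2C_1+4)/j}.$$
This proves uniform goodness and part (ii). ∎

## B Scale Adaptation

### B.1 Two tools, and the upper bounds in Theorem 4

*Sensitivity of the flat score.* For $g\in[1/2,2]$ we have $|\partial_g\partial_xp_g(x)|\le C(1+|x|)^{-3}$. With (5), this bounds the derivative of the odd function $\psi_m*p_g-f_m$. Integrating from zero gives, for $|u|\le A$ and uniformly in $m$,
$$|(\psi_m*p_g-f_m)'(u)|+|(\psi_m*p_g-f_m)(u)|\le C_A|g-1|. \tag{13}$$

*A score for all scales.* Define
$$\Phi_m(z)=z(1-w^m),\qquad w=\frac{z-i}{z+i}.$$
On the closed upper half-plane, $|w|\le1$ and $|1-w|=2/|z+i|$, so $|\Phi_m(z)|\le2\min(|z|,m)$. The Poisson formula gives
$$\mathbb E\Phi_m(v+g\xi)=\Phi_m(v+ig). \tag{14}$$
On compact subsets of the open half-plane, $\Phi_m(z)-z$ and its derivative are $O(e^{-cm})$. Also $\operatorname{Re}\Phi_m(ig)=0$.

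The upper bounds in Theorem 4 now follow from Proposition 1.

- For (i), use $\psi=\operatorname{Re}\Phi_m$ with $m=\lceil C\log T\rceil$. Then (4) holds with $b_0=1/T$ and $V=C\log T$.
- For (ii), use the score of Appendix A.3. Since $\varepsilon\le T^{-1/4}$, (13) gives (4) for large $T$, with $b_0=1/T+C\varepsilon$ and $V=C\log\log T$.
- For (iii), use $\psi=\operatorname{Re}\Phi_m$ with $m$ a large constant. Then $b_0=0$ and $V=C$. ∎

### B.2 Proof of Theorem 3

The lower bound follows from Theorem 1 by taking $\gamma=1$. The upper bound needs an accurate estimate of the scale.

**Lemma 3** (Scale estimation). *In the setting of Theorem 3, for large $n$ there is a function $\hat\gamma\in[1,\Gamma]$ of the first $n$ rewards such that, under every policy,*
$$\mathbb E|\hat\gamma-\gamma|\le C\sqrt{\log\log n/n}.$$

*Proof.* Write $r_t=v_t+\gamma\xi_t$, where $|v_t|\le A=LS+1$. Let $m=\lceil C_0\log n\rceil$ with $C_0$ large, $X=2\log m$ and $\delta=n^{-1/4}$.

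*Step 1 (a pilot).* Let $\tilde\gamma$ be the average of $\operatorname{Im}\Phi_m(r_t)$, projected onto $[1,\Gamma]$. By (14), each term has conditional mean $\gamma+O(1/n)$. Each is bounded by $2m$, so Azuma's inequality gives $\Pr(|\tilde\gamma-\gamma|>\delta)\le1/n$.

*Step 2 (a score for the scale).* Let $G(u)=X\tanh^{2m}(u/4)$ and $\chi=\mathcal DG$. Applying (10) to $X-G$ gives $\chi*p=G$.

By (11), $|G|\le X$ in the strip, and $|G|\le C$ where $|\operatorname{Re}u|\le X/2$. Since $X\Pr(|\xi|\ge X/4)\le C$, we get $|\chi|\le C$ on $[-X/4,X/4]$ and $|\chi|\le CX$ everywhere. Thus $\mathbb E\chi(r_t/\gamma)^2\le CX$. In addition, $|G'(u)|\le CmXe^{-|\operatorname{Re}u|/2}$ in the strip, so $|x\chi'(x)|\le CmX$.

*Step 3 (its drift).* Put $U(v,g)=(\chi*p_g)(v)$ for $|v|\le A$. Our choice of $m$ ensures $0\le U(v,1)=G(v)\le1/n$. On the real line $G\ge0$, and $G(u)\ge X/2$ for $|u|\ge2X$. Hence
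$$U(v,1+\delta)=(G*p_\delta)(v)\ge\frac X2\Pr(\delta|\xi|\ge3X)\ge c\delta .$$
Also $|\partial_g^2U|\le CX$ for $g\in[1/2,2]$, and $X\delta\to0$. The mean value theorem therefore gives, for a smaller constant $c$,
$$\partial_gU(v,g)\ge c\qquad(|g-1|\le2\delta). \tag{15}$$

*Step 4 (the estimator).* Define $Q(s)=n^{-1}\sum_{t\le n}\chi(r_t/s)$. Let $\hat\gamma$ minimize $|Q(s)|$ over $s\in[1,\Gamma]$ with $|s-\tilde\gamma|\le\delta$. Write $Q=\bar Q+W$, where
$$\bar Q(s)=\frac1n\sum_{t\le n}\mathbb E\big[U(v_t/s,\gamma/s)\mid\mathcal F_{t-1}\big].$$
On the deterministic interval $I=[1,\Gamma]\cap[\gamma-2\delta,\gamma+2\delta]$, (15) gives $|\bar Q(s)|\ge c|s-\gamma|-1/n$. Also $|\bar Q(\gamma)|\le1/n$.

Both $W(s)$ and $W'(s)$ are averages of martingale differences. By Step 2,
$$\mathbb E\sup_I|W|\le\mathbb E|W(\gamma)|+\int_I\mathbb E|W'(s)|\,ds\le C\sqrt{\frac Xn}+\frac{C\delta mX}{\sqrt n}\le C\sqrt{\frac Xn}.$$
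If $|\tilde\gamma-\gamma|\le\delta$, then $\hat\gamma\in I$ and $|Q(\hat\gamma)|\le|Q(\gamma)|$. In that case $c|\hat\gamma-\gamma|\le2\sup_I|W|+2/n$. The opposite event contributes at most $\Gamma/n$ to the expected error. ∎

To prove the theorem, end epochs at the rounds $\lceil T/2^i\rceil$. Let the first epoch have length between $2\sqrt T$ and $4\sqrt T+1$, and play arbitrarily during it. A later epoch that starts after $n$ rounds has length between $K$ and $n$. At its start, compute $\hat\gamma$ and restart Algorithm 1 for the length of the epoch. Use the score $\hat\gamma\,\psi_m(\cdot/\hat\gamma)$, with $\lambda=1/4$ and $m$ from (12).

If $|\hat\gamma-\gamma|\le c$, then (13) gives (4) with $V=C\log\log T$ and $b_0=C/T+C|\hat\gamma-\gamma|$. Proposition 1 applies conditionally on the past. Indeed, its proof uses excitation only after an arm's first pull in the epoch, when $\hat\gamma$ is already measurable.

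If $|\hat\gamma-\gamma|>c$, the epoch costs at most $Bn\le Cn|\hat\gamma-\gamma|$. By Lemma 3, the epoch's expected regret is therefore at most
$$C\big(\log(eJ)\sqrt{Kn\log\log T}+K\log\log T\big).$$
Summing over the $O(\log T)$ geometrically growing epochs, and using $K\le\sqrt T$, proves the theorem. ∎

## C Lower-Bound Proofs

We use the weighted norm $\|F\|_*=\sqrt\pi\,\|(|x|+2)F(x)\|_2$, for which $\|p\|_*<\infty$. If two densities satisfy $|q/q_0-1|\le s<1$, then the inequality $x-\log(1+x)\le x^2/(2(1-|x|))$ gives
$$\mathrm{KL}(q_0\|q)\le\frac1{2(1-s)}\int\frac{(q-q_0)^2}{q_0}. \tag{16}$$

### C.1 Proof of Proposition 2

Give each arm the context $(L/\sqrt d)(1,s_2,\dots,s_d)$. The $s_i$ are independent fair signs, redrawn only after that arm is pulled. Assumption 1 then holds with constant $L^2/d$ under every policy. A parameter along the first coordinate realizes any constant location of size at most $LS/\sqrt d$.

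The rest is the standard argument, also used in [DC, Theorem 2]. Under $\mathbb P_0$, all arms have law $q_0$. Some arm $j$ has $\mathbb E_0T_j\le T/K$, and under $\mathbb P_j$ we give this arm law $q_a$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le1/8$. By Pinsker's inequality, $\mathbb E_jT_j\le T/K+T/4\le3T/4$. The expected regret under $\mathbb P_j$ is thus at least $aT/4$. ∎

### C.2 Proof of Lemma 2

All constants in this proof are absolute.

*Step 1 (an ideal direction with wide support).* Let
$$X=\frac2\pi\log\frac N{\log^4N},\qquad h_\star(u)=\frac{\mathbf 1\{1\le|u|\le X\}}{2Xu}.$$
Then $\int h_\star=0$ and $\int uh_\star=1-1/X$. Also $\|h_\star\|_1=(\log X)/X\le1$ and $\|uh_\star\|_2\le(2X)^{-1/2}$. Using $|x|+2\le|u|+(|x-u|+2)$ and Young's inequality,
$$\|h_\star*p\|_*\le\sqrt\pi\,\|uh_\star\|_2+\|h_\star\|_1\|p\|_*\le(1+o(1))\sqrt{\frac\pi{2X}}. \tag{17}$$

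*Step 2 (compressing its support).* The map $w(u)=\tanh(\pi u/4)$ sends the strip $|\operatorname{Im}u|<1$ conformally onto the unit disc. Its inverse is $u(w)=\frac4\pi\operatorname{artanh}w$. Put
$$\delta=1-w(X)\in[e^{-\pi X/2},\,2e^{-\pi X/2}],\qquad n=\lceil X^2/\delta\rceil .$$
Take equally spaced nodes $w_1,\dots,w_n$ spanning $[-\rho\delta/8,\rho\delta/8]$, with Lagrange basis polynomials $\Lambda_j$. The points $u_j=u(w_j)$ lie in $[-\rho/4,\rho/4]$. Define
$$c_j=\int\Lambda_j(w(u))\,h_\star(u)\,du .$$
Since $\sum_j\Lambda_j=1$, we have $\sum_jc_j=0$. Bounding each factor of $\Lambda_j$ by means of the node spacing gives
$$\sum_j|c_j|\le\Big(\frac{8n}{\rho\delta}\Big)^n. \tag{18}$$

Let $F$ be holomorphic in the strip. For $|w|\le1-\delta$, Hermite's remainder formula states that
$$F(u(w))-\sum_j\Lambda_j(w)F(u_j)=\frac1{2\pi i}\oint_{|z|=1-\delta/2}\frac{F(u(z))}{z-w}\prod_j\frac{w-w_j}{z-w_j}\,dz .$$
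Each factor in the product has modulus at most $(1-7\delta/8)/(1-5\delta/8)\le1-\delta/4$. Integrating against $h_\star$ yields
$$\Big|\int Fh_\star-\sum_jc_jF(u_j)\Big|\le\frac2\delta\,e^{-X^2/4}\max_{|z|=1-\delta/2}|F(u(z))|. \tag{19}$$

On this circle, $|u(z)|\le\frac2\pi\log(4/\delta)\le X+1$ and $|\operatorname{Im}u(z)|\le\frac4\pi\arctan|z|\le1-\delta/\pi$. For real $x$ and $u=u(z)$, it follows that
$$|1+(x-u)^2|\ge1-(\operatorname{Im}u)^2+(x-\operatorname{Re}u)^2\ge\frac{c\,\delta\,(1+x^2)}{X^2}.$$
So $|p(x-u)|\le CX^2p(x)/\delta$.

Apply (19) to $F(u)=u$ and to $F(u)=p(x-u)$. Put $M=\sum_jc_ju_j$ and $P(x)=\sum_jc_jp(x-u_j)$. Because $X^2\delta^{-2}e^{-X^2/4}=o(1/X)$,
$$M=1+o(1),\qquad |P-h_\star*p|\le o(1/X)\,p. \tag{20}$$

*Step 3 (smoothing).* Let $\phi$ be the uniform density on $[-\rho/4,\rho/4]$, and set
$$h=\frac1M\sum_jc_j\,\phi(\cdot-u_j).$$
This function is supported in $[-\rho/2,\rho/2]$, with integral $0$ and first moment $1$. By (18),
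$$\log(\rho\|h\|_\infty)\le Cn\Big(X+\log\frac1\rho\Big)\le CX^3e^{\pi X/2}\log\Big(e+\frac1\rho\Big)\le\frac{C\log(1/\Delta)}{\log N}.$$
For large $N$ this gives $|h|\le\Delta^{-1/2}\nu_0$.

Finally, $h*p=M^{-1}P*\phi$, and $(\nu_0*p)(x+s)\ge1/(\pi(|x|+2)^2)$ for $|s|\le1/4$. Jensen's inequality, (17) and (20) give
$$\int\frac{(h*p)^2}{\nu_0*p}\le\frac{\|P\|_*^2}{M^2}\le(1+o(1))\frac\pi{2X}=\frac{\pi^2+o(1)}{4\log N}.\qquad∎$$

### C.3 The lower bounds at a known scale

In the setting of Lemma 2, $\Delta=(e+1/\rho)^{-N}\le\min(\rho/2,e^{-N})$ once $N\ge2$. For $|a|\le\Delta$, the function $\nu_0+ah$ is a probability density with mean $a$. If $W$ has this density, then $\zeta=W-a$ is centered and bounded by $\rho$. Hence
$$q_a=(\nu_0+ah)*p$$
is an admissible reward law for location $a$. Since $|q_a/q_0-1|\le\sqrt\Delta$, (7) and (16) give
$$\mathrm{KL}(q_0\|q_a)\le\frac{(\pi^2+o(1))\,a^2}{8\log N}. \tag{21}$$

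*Theorem 1.* Take $\Delta=T^{-1/5}$ and $a=c\sqrt{K\ell/T}$. As $T\ge K^2$, we have $a\le\min(\Delta,LS/\sqrt d)$ for large $T$.

If $\rho>0$ and $N>N_0$, then $\log N\ge c'\ell$, and (21) is at most $Ca^2/\ell$. Otherwise $\ell\le C$, and we use unperturbed Cauchy laws. Their divergence is $\log(1+a^2/4)\le Ca^2/\ell$ [DC, Lemma 2]. In both cases Proposition 2 applies for small $c$, and gives $\mathfrak R\ge(c/4)\sqrt{KT\ell}$.

If $b>0$, also take the location $a=b\min(1,LS/\sqrt d)$ with $\zeta=-a$. Its reward law equals that of an unperturbed arm at location $0$, so $\mathfrak R\ge aT/4$. This is the shifting idea of [DC, Proposition 10]. The larger of the two bounds is at least half their sum. ∎

*Theorem 2(i).* Apply Lemma 2 with $\Delta=2\Delta_k$, so that $\log N=(1+o(1))\log\log(1/\Delta_k)$. Arm $k$ has law $q_0$ translated by $L\theta_k$. Replace it by the same translate of $q_a$, with $a$ slightly larger than $\Delta_k$. The new instance lies in $\mathcal P$, and $k$ is its only optimal arm.

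We use the change of measure of Lai and Robbins [1985]. By uniform goodness, the event $\{T_k<T/2\}$ has probability tending to one in the original instance. In the new instance its probability is $o(T^{s-1})$ for every $s>0$. The chain rule and data processing give
$$\liminf_{T\to\infty}\frac{\mathbb ET_k}{\log T}\ge\frac1{\mathrm{KL}(q_0\|q_a)} .$$
Insert (21) and let $a\downarrow\Delta_k$. ∎

*Corollary 1.* Take $\rho=\min(A,1)$ and $\Delta=n^{-1/4}$. By (7), the affine family $(q_a)_{|a|\le\Delta}$ has Fisher information at most
$$I=\frac{\pi^2+o(1)}{4\log\log n}.$$
Use the prior density $\Delta^{-1}\cos^2(\pi a/(2\Delta))$ on $[-\Delta,\Delta]$. The van Trees inequality [Gill and Levit, 1995] bounds the Bayes squared error of every estimator from below by $(nI+\pi^2/\Delta^2)^{-1}$. This equals $(4/\pi^2-o(1))\log\log n/n$. ∎

### C.4 The lower bounds in Theorem 4

Parts (ii) and (iii) follow from Theorem 1. For (i), we may decrease $\varepsilon$ to $(K/T)^\alpha$. Let $m$ be a large integer, chosen in Step 4.

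*Step 1 (a slowly varying rational function).* For real $x$, put
$$v=\frac1{1-ix},\qquad w=1-2v,\qquad Q=\frac1m\sum_{j<m}w^j=\frac{1-w^m}{2mv}.$$
Since $|w|=1$, we have $|Q|\le\min(1,1/(m|v|))$. Differentiating in $x$ gives $v'=iv^2$ and $Q'=iv(w^{m-1}-Q)$, so $|Q'|\le2|v|$. Define
$$F=\frac1\pi\operatorname{Re}\big[v\,(3Q^2-2Q^3)\big].$$
Then $|F'|\le C|v|^2|Q|$, and so
$$\|F'\|_*^2\le C\int\min\Big(\frac1{1+x^2},\frac1{m^2}\Big)dx\le\frac Cm. \tag{22}$$

Expand $3Q^2-2Q^3=\sum_{j=0}^{3m}c_jv^j$. The coefficients are real, and $\sum_j|c_j|\le5\cdot27^m$. At $v=0$ we have $Q=1$, where $3Q^2-2Q^3$ has value $1$ and derivative $0$. Therefore
$$c_0=1,\qquad c_1=0. \tag{23}$$
The identity $j!\,v^{j+1}=\int_0^\infty\omega^je^{-\omega(1-ix)}\,d\omega$ shows that
$$\hat F(\omega)=e^{-|\omega|}\sum_j\frac{c_j|\omega|^j}{j!}. \tag{24}$$

*Step 2 (splitting even and odd powers).* Let $\phi$ be the density of a sum of $3m+4$ independent centered uniform variables, each on an interval of length $\rho/(3m+4)$. It is supported in $[-\rho/2,\rho/2]$ and is $3m+2$ times continuously differentiable. Each derivative turns one uniform factor into a difference quotient, so
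$$\|\phi^{(j)}\|_\infty\le\big(2(3m+4)/\rho\big)^{j+1}\qquad(j\le3m+2).$$
Define
$$h_0=-\sum_{j\text{ even}}(-1)^{j/2}\frac{c_j}{j!}\,\phi^{(j+1)},\qquad h_1=-\sum_{j\text{ odd}}(-1)^{(j-1)/2}\frac{c_j}{j!}\,\phi^{(j)} .$$
Using $x^j/j!\le e^x$, both functions are bounded by $C_1^m$ for some $C_1=C_1(\rho)>1$. Integration by parts and (23) give
$$\int h_0=\int h_1=0,\qquad \int uh_0=1,\qquad \int uh_1=0. \tag{25}$$
The function $-\partial_gp_g|_{g=1}$ has Fourier transform $|\omega|e^{-|\omega|}$. By (24),
$$h_0*p-h_1*\partial_gp_g\big|_{g=1}=-F'*\phi. \tag{26}$$

*Step 3 (the hard laws).* Before play, draw the scales independently and uniformly from $\{1-\varepsilon,1+\varepsilon\}$. In a round with scale $1\mp\varepsilon$, an arm with location $a$ has perturbation $W-a$, where $W$ has density
$$\nu_0+a\,(h_0\pm h_1/\varepsilon).$$
Suppose that $0\le a\le\rho/2$ and $aC_1^m/\varepsilon\le1/4$. This density then lies between $\nu_0/2$ and $3\nu_0/2$. By (25), it has mean $a$ at *each* of the two scales. Every realized scale sequence thus defines an admissible instance with $b=0$.

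Averaged over the hidden scale, the arm's reward has a density $q_a$ with $|q_a/q_0-1|\le1/2$ and
$$q_a-q_0=a\Big[h_0*\frac{p_{1-\varepsilon}+p_{1+\varepsilon}}2+h_1*\frac{p_{1-\varepsilon}-p_{1+\varepsilon}}{2\varepsilon}\Big].$$
For $g\in[1/2,3/2]$ we have $|\partial_g^2p_g|\le Cp$. By Taylor's formula and (26), the bracket differs from $-F'*\phi$ by at most $CC_1^m\varepsilon\,p$. Also $q_0\ge cp$ and $\|F'*\phi\|_*\le C\|F'\|_*$. Hence (16) and (22) give
$$\mathrm{KL}(q_0\|q_a)\le Ca^2\Big(\frac1m+C_1^{2m}\varepsilon^2\Big). \tag{27}$$

*Step 4 (parameters).* Let $\kappa=\frac12\min(\alpha,\frac12-\alpha)$, and take the largest $m$ with $C_1^m\le(T/K)^\kappa$. Since $T\ge K^2$, $m$ is of order $\log T$. Put $a=c\sqrt{Km/T}$.

As $T\to\infty$, both $aC_1^m/\varepsilon$ and $mC_1^{2m}\varepsilon^2$ tend to zero, uniformly in $K\le\sqrt T$. So the conditions of Step 3 hold, $a\le LS/\sqrt d$, and (27) is at most $K/(8T)$ for small $c$.

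Only one reward is observed per round, and each scale is independent of the earlier history. Under the random scale sequence, the learner therefore faces exactly the bandit of Appendix C.1 with laws $q_0$ and $q_a$. Its average regret is at least $aT/4$. Some deterministic scale sequence then forces expected regret at least $aT/4\ge c'\sqrt{KT\log T}$. ∎
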